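# A Short Regret Analysis for Batched Cascading Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

In a batched cascading bandit, a learner displays $K$ of $L$ items per round, sees nothing beyond the first click, and may revise its policy only between batches. Anonymous (2026) introduced the algorithm BC-SAR for this problem and proved an instance-dependent regret bound by counting recommendations across epochs, grouping items by stopping time, and treating the final batch with a martingale argument. We give a proof that needs none of these steps. On the usual confidence event, the loss in round $t$ is at most a deterministic function of $t$, and summing this function proves the theorem. The algorithm and its assumptions are unchanged. The factor $LK\log(L/K)$ in the bound improves to $K(L-K)$, and the dependence on the algorithm's quota parameter disappears.

## 1 Introduction

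Cascading bandits (Kveton et al., 2015) describe a user who reads a ranked list and stops at the first attractive item. In the batched version with a static grid, feedback is released only at times fixed in advance. For this setting, Anonymous (2026) proposed Batched Cascade Successive Accepts and Rejects (BC-SAR). It keeps accepted items in every list, rotates the undecided items through the first position, and limits their other appearances by a quota.

Our subject is the main theorem of that paper, its Theorem 1, which bounds the regret of BC-SAR. We do not revisit its separate results on adaptive grids. The original proof asks how often each suboptimal item is recommended. The answer depends on the quota and on the random size of the active set. The quota does not apply in the final batch, which therefore needs a second analysis.

We ask instead how much a single round can cost. A list differs from the optimal set by at most $\min\{K,L-K\}$ swaps, and each swap exchanges two undecided items. By round $t$, the gaps separating such items are at most a fixed multiple of $t^{-1/2}$. It therefore does not matter which undecided items are displayed. Table 1 compares the two analyses. There, $\Delta$ is the boundary gap and $\Gamma$ is the adjacent-gap sum defined in (1).

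**Table 1:** Two analyses of BC-SAR on a geometric grid.

| Analysis | Factor multiplying $\log(LT)(1/\Delta+\Gamma)$ | Relies on the quota | Final batch |
|---|---|---|---|
| Anonymous (2026) | $\mathcal O(LK\log(L/K))$ | Yes | Ville's inequality and dyadic grouping of gaps |
| This note | $\mathcal O(K(L-K))$ | No | No separate argument |

This note establishes the following.

- The BC-SAR regret theorem has a short, self-contained proof whose only external tool is Hoeffding's inequality.
- The resulting bound is stronger. It contains the original homogeneous-gap corollary as a special case, and the argument also recovers the original finite-time bound.
- The same guarantee holds when the quota is removed from the algorithm.

## 2 Related Work

Successive elimination goes back to Even-Dar et al. (2006), and its accept–reject form to Bubeck et al. (2013). Gao et al. (2019) analyze batched elimination by ordering the arms by elimination time and summing their shares of the pulls. This produces a harmonic sum, which is also the origin of the factor $\log(L/K)$ in Anonymous (2026). Qiao & Wu (2026) measure an arbitrary grid by the ratio of batch length to elapsed time, and the grid enters our proof through a similar ratio. Rejwan & Mansour (2020) keep accepted arms in every action and split the cost of omitting an optimal arm into adjacent gaps.

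The closest argument to ours is that of Wen et al. (2025, Section 2.3), for unbatched combinatorial bandits with additive rewards. They bound the one-round loss through the spread of the active means, which their acceptance rule keeps within a constant number of confidence widths. BC-SAR accepts only across a gap between consecutive items, so we bound the spread one gap at a time. Summing confidence widths over rounds is a standard device (Lattimore & Szepesvári, 2020), and our swap inequality is an elementary weakening of the loss decomposition of Kveton et al. (2015).

The basic facts about BC-SAR that we use were identified by Anonymous (2026). Our Lemmas 1 and 2 correspond to parts of their Lemmas 2 and 12–14, and our Lemma 3 to their inequalities (22)–(23). The confidence event and the adjacent-gap splitting also appear there. We prove all of these facts below, with a shorter argument for quota feasibility. Our contribution is the direct passage from these facts to the regret bound. It dispenses with their epoch counts (Lemma 4), their stopping-time aggregation (Lemma 6), and both of their regret propositions.

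## 3 Preliminaries

### 3.1 Problem Setup

There are $L$ items with unknown attraction probabilities $\mu_i\in(0,1)$, a list length $1\le K<L$, and a known horizon $T$. Each item is observed once before play begins. In round $t$, the learner displays an ordered list of $K$ distinct items, which form a set $S_t$. Outcomes are revealed in list order through the first attractive item, or through the whole list if there is none. The expected reward and the regret are

$$f(S)=1-\prod_{i\in S}(1-\mu_i),\qquad \mathrm{Reg}(T)=\sum_{t=1}^T\big(f(S^\star)-f(S_t)\big),$$

where $S^\star$ is the best set of size $K$. A static grid $0=t_0<\dots<t_M=T$ divides the rounds into batches. The lists for batch $m$, which consists of rounds $t_{m-1}<t\le t_m$, may depend only on feedback through round $t_{m-1}$.

### 3.2 Assumptions

Outcomes are Bernoulli and independent across items and rounds. The means satisfy $\mu_1\ge\dots\ge\mu_K>\mu_{K+1}\ge\dots\ge\mu_L$, so $S^\star=[K]$. We call the items of $S^\star$ *optimal*. As in Anonymous (2026), ties are resolved by item index. Write

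$$\Delta:=\mu_K-\mu_{K+1},\qquad g_k:=\mu_k-\mu_{k+1},\qquad \Gamma:=\sum_{k=1}^{K-1}\frac{g_k}{\max\{\Delta,g_k\}^2}. \tag{1}$$

In the original notation, $\Delta=\Delta_{K+1,K}$ and $g_k=\Delta_{k+1,k}$.

## 4 BC-SAR for Static Grids

We restate Algorithms 1 and 2 of Anonymous (2026). The state consists of an accepted set $\mathcal P$, initially empty, and an active set $\mathcal A$, initially $[L]$. Throughout, $r:=K-|\mathcal P|$ is the current number of open positions. Item $i$ has observation count $N_i$ and empirical mean $\widehat\mu_i$, both including its initial observation. Its confidence bounds are

$$L_i:=\widehat\mu_i-\mathrm{rad}(N_i),\qquad U_i:=\widehat\mu_i+\mathrm{rad}(N_i),$$

where $\mathrm{rad}(n):=\sqrt{\beta/(2n)}$ and $\beta:=\log(4LT^2)$.

**Lists.** Each list consists of $r$ active items followed by $\mathcal P$. In the final batch, these are the $r$ active items with the largest empirical means. In earlier batches, when $r\ge1$, they are chosen using counters $Q_i,q_i,d_i$, all initially zero, and a parameter $\rho>2$.

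- Position 1 goes to the active item with the smallest $Q_i$. Its counters $Q_i$ and $q_i$ increase by one.
- Positions $2,\dots,r$ go to the empirically best $r-1$ of the other active items that satisfy the quota
$$d_i<\lceil\rho(r-1)(q_i+1)\rceil. \tag{2}$$
Their counters $d_i$ increase by one.

The counters $q_i,d_i$ are reset to zero whenever $(\mathcal P,\mathcal A)$ changes. The counters $Q_i$ are never reset.

**Updates.** After each non-final batch, the confidence bounds are recomputed. The following pass is then repeated until $r=0$ or a pass changes nothing.

1. *Reject.* Delete each active item whose $U_i$ is strictly below the $r$-th largest lower bound in $\mathcal A$.
2. *Accept.* If $|\mathcal A|=r$, move all of $\mathcal A$ to $\mathcal P$. Otherwise, sort $\mathcal A$ by decreasing empirical mean and move to $\mathcal P$ the longest prefix $H$, if any, that satisfies $1\le|H|<r$ and
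$$\min_{u\in H}L_u>\max_{v\in\mathcal A\setminus H}U_v. \tag{3}$$

### 4.1 Regret Analysis of BC-SAR

For $a>1$, the geometric grid has as its endpoints the distinct numbers $\min\{\lceil a^n\rceil,T\}$, $n\ge1$. For fixed $a$, it has $\mathcal O(\log T)$ batches.

**Theorem 1 (Instance-dependent regret).** *Let $\kappa:=\min\{K,L-K\}$. For every $a>1$ and $\rho>2$, BC-SAR on the geometric grid is well defined and satisfies*

$$\mathbb E[\mathrm{Reg}(T)]\le 8aL\kappa\log(4LT^2)\left(\frac2\Delta+\Gamma\right)+1. \tag{4}$$

*Moreover, $L\kappa\le2K(L-K)\le 2LK\log(L/K)$. In particular, with an implied constant depending only on $a$,*

$$\mathbb E[\mathrm{Reg}(T)]=\mathcal O\left(LK\log\frac LK\,\log(LT)\left[\frac1\Delta+\sum_{k=1}^{K-1}\frac{g_k}{\max\{\Delta,g_k\}^2}\right]\right). \tag{5}$$

Equation (5) is Theorem 1 of Anonymous (2026).

*Proof sketch.* Rotation makes every active confidence interval in round $t$ at most $\varepsilon_t/2$ long, where $\varepsilon_t=\sqrt{8aL\beta/t}$. Suppose a suboptimal item $i$ and an optimal item $j$ are both active. Then $\mu_K-\mu_i$ and all of $g_j,\dots,g_{K-1}$ are at most $\varepsilon_t$, since otherwise the update would have continued (Lemma 3). These gaps add up to $\mu_j-\mu_i$, which bounds the cost of displaying $i$ in place of $j$. Multiplying by $\kappa$ and summing over $t$ gives (4). The full argument is in Appendix A. □

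**Remark 1 (The quota can be dropped).** Bound (4) holds for any rule that uses the available feedback to fill positions $2,\dots,r$, and the $r$ open positions of the final batch, with distinct active items. It therefore covers the NoQuota variant, which had lower mean regret than BC-SAR in the ablations of Anonymous (2026, Table 7) but lay outside their analysis.

**Remark 2 (Other static grids).** Suppose $t_m\le\alpha t_{m-1}+b$ for $m\ge2$, where $\alpha\ge1$ and $b\ge0$. Then (4) holds with $a$ replaced by $\max\{\alpha,b\}$ and with $t_1$ added to the right-hand side.

**Remark 3 (The original finite-time bound).** The proof also gives

$$\mathbb E[\mathrm{Reg}(T)]\le16a\beta LK\log\frac LK\left(\frac1\Delta+\Gamma\right)+1.$$

This implies inequality (16) of Anonymous (2026), which has $9\rho>18$ in place of $16$ and contains further nonnegative terms.

**Corollary 1 (Homogeneous gaps).** *If $\mu_1=\dots=\mu_K$, then $\Gamma=0$, and hence*

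$$\mathbb E[\mathrm{Reg}(T)]\le \frac{32aK(L-K)\log(4LT^2)}{\Delta}+1.$$

## 5 Conclusion

The regret guarantee of BC-SAR follows from a bound on each round that holds however the undecided items are displayed. This shortens the proof, removes a logarithmic factor, and shows that the guarantee does not need the quota. Our argument counts only first-position observations. Whether observations in later positions can remove the remaining factor $K$, a question raised by Anonymous (2026), is not settled here.

## A Technical Analysis

### A.1 Notation and the Confidence Event

Set

$$C:=8aL\beta,\qquad \varepsilon_t:=\sqrt{C/t}.$$

Whether item $i$ is observed in a round depends only on the past and on the outcomes of the items ahead of it. We may therefore draw independent variables $X_{i,n}\sim\mathrm{Bernoulli}(\mu_i)$ in advance and reveal $X_{i,n}$ at the $n$-th observation of $i$, without changing the law of the process. Let $\mathcal E$ be the event that

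$$\Big|\frac1n\sum_{u=1}^nX_{i,u}-\mu_i\Big|\le\mathrm{rad}(n)\qquad\text{for all }i\in[L]\text{ and }1\le n\le T+1.$$

Hoeffding's inequality (Hoeffding, 1963) states that the average of $n$ independent $[0,1]$-valued variables deviates from its expectation by more than $x$ with probability at most $2e^{-2nx^2}$. A union bound gives

$$\mathbb P(\mathcal E^c)\le2L(T+1)e^{-\beta}\le1/T. \tag{6}$$

On $\mathcal E$, we always have $L_i\le\mu_i\le U_i$.

### A.2 Proof of Theorem 1: BC-SAR Regret Upper Bound

We use three lemmas, which are proved in Appendix A.3.

**Lemma 1 (Rotation).** *On every sample path, all updates and lists are well defined. If $r\ge1$ at the start of batch $m$, then every active item has $N_i\ge(t_{m-1}+1)/L$ at that time.*

**Lemma 2 (Safety).** *On $\mathcal E$, the inclusions $\mathcal P\subseteq S^\star\subseteq\mathcal P\cup\mathcal A$ always hold. In particular, exactly $r$ active items are optimal.*

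**Lemma 3 (Unresolved gaps).** *On $\mathcal E$, suppose that items $j\le K<i$ are both active in round $t$. Then $\mu_K-\mu_i\le\varepsilon_t$, and $g_k\le\varepsilon_t$ for all $j\le k<K$.*

*Proof of Theorem 1.* Work on $\mathcal E$ and fix a round $t$ in any batch. Both $S_t$ and $S^\star$ contain $\mathcal P$ and lie in $\mathcal P\cup\mathcal A$. Thus $S_t$ can be turned into $S^\star$ by $|S_t\setminus S^\star|\le\kappa$ swaps, each replacing an active item $i>K$ by an active item $j\le K$.

Such a swap raises $f$ by $\mu_j-\mu_i$ times the product of $1-\mu_v$ over the other $K-1$ items $v$ in the set. The increase is therefore at most

$$\mu_j-\mu_i=(\mu_K-\mu_i)+\sum_{k=j}^{K-1}g_k. \tag{7}$$

By Lemma 3, each gap on the right is at most $\varepsilon_t$. Since $\Delta\le\mu_K-\mu_i$, a swap can be needed only when $\Delta\le\varepsilon_t$. Hence

$$f(S^\star)-f(S_t)\le\kappa\left(\varepsilon_t\mathbf 1\{\Delta\le\varepsilon_t\}+\sum_{k=1}^{K-1}g_k\mathbf 1\big\{\max\{\Delta,g_k\}\le\varepsilon_t\big\}\right). \tag{8}$$

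For $x>0$, the condition $x\le\varepsilon_t$ means $t\le C/x^2$. Summing (8) over $t$ and using $\sum_{1\le t\le y}t^{-1/2}\le2\sqrt y$ gives

$$\mathrm{Reg}(T)\le\kappa\left(\frac{2C}{\Delta}+\sum_{k=1}^{K-1}\frac{Cg_k}{\max\{\Delta,g_k\}^2}\right)=\kappa C\left(\frac2\Delta+\Gamma\right).$$

Since $\mathrm{Reg}(T)\le T$ always, (6) shows that $\mathcal E^c$ adds at most $1$ to the expectation. This proves (4).

Finally, $L\le2\max\{K,L-K\}$ gives $L\kappa\le2K(L-K)$, and $1-K/L\le\log(L/K)$ gives $L-K\le L\log(L/K)$. Together with $\beta\le3\log(LT)$, these yield (5) and Corollary 1. □

*Proof of Remarks 1–3.* The quota appears only in the check that lists can be filled. Everything else uses just two properties of the lists: they consist of $\mathcal P$ and $r$ active items, and their first position rotates before the final batch. This gives Remark 1.

For Remark 2, bound the regret of the first batch by $t_1$. In later batches, the proof of Lemma 3 uses the grid only through $t_m\le a(t_{m-1}+1)$, which holds with $a=\max\{\alpha,b\}$.

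For Remark 3, we showed above that the terms $\mu_K-\mu_i$ in (7) total at most $2KC/\Delta$ over the horizon. They also total at most $(L-K)C/\Delta$, because by Lemma 3 each $i>K$ is displayed in at most $C/(\mu_K-\mu_i)^2$ rounds. So on $\mathcal E$,

$$\mathrm{Reg}(T)\le C\min\{2K,L-K\}\,(1/\Delta+\Gamma).$$

Concavity and $\log3>1$ give $\min\{2,x\}\le2\log(1+x)$ for $x\ge0$. Apply this with $x=(L-K)/K$ and add the contribution of $\mathcal E^c$. □

### A.3 Proofs of Auxiliary Results

*Proof of Lemma 1.* Rejection retains the $r$ items with the largest lower bounds, and acceptance lowers $|\mathcal A|$ and $r$ equally. Thus $|\mathcal A|\ge r$ throughout. Each update terminates because every pass that changes something shrinks $\mathcal A$.

Since ties are resolved by index, the first position sweeps repeatedly through the active items in index order. Indeed, during sweep $n$, the active items already visited have $Q_i=n$ and the others have $Q_i=n-1$, and removing items preserves this pattern. A sweep lasts at most $L$ rounds, and the first position is always observed. If $r\ge1$ at the start of batch $m$, the rotation has run in all earlier rounds, so every active item has

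$$N_i\ge1+\lfloor t_{m-1}/L\rfloor\ge(t_{m-1}+1)/L.$$

It remains to fill positions $2,\dots,r$ when $r\ge2$. It suffices that at least $r$ active items satisfy (2) at the start of the round. Let $s=|\mathcal A|$, and suppose $h$ lists have been built since the counters $q_i,d_i$ were last set to zero. During these rounds the first position has cycled through the fixed set $\mathcal A$, so $q_i+1>h/s$ for each active $i$. An item violating (2) therefore has

$$h\ge d_i>2(r-1)h/s.$$

If there is no such item, all $s\ge r$ active items satisfy (2). Otherwise, the display forces $h>0$ and $s>2(r-1)$. Since $\sum_{i\in\mathcal A}d_i=(r-1)h$, it also shows that fewer than $s/2$ items violate (2). More than $s/2>r-1$ items then satisfy it. □

*Proof of Lemma 2.* The inclusions hold initially. Suppose they hold before a rejection or acceptance step, so that exactly $r$ active items are optimal.

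If $i$ is rejected, then $r$ other active items $u$ satisfy $\mu_u\ge L_u>U_i\ge\mu_i$. Were $i$ optimal, these would be optimal too, giving $r+1$ active optimal items. So $i$ is suboptimal.

If $\mathcal A$ is accepted because $|\mathcal A|=r$, all its items are optimal. If a prefix $H$ with $|H|<r$ is accepted, some active optimal item $v$ lies outside $H$. By (3), every $u\in H$ has $\mu_u\ge L_u>U_v\ge\mu_v$ and is therefore optimal. □

*Proof of Lemma 3.* In the first batch, $t\le\lceil a\rceil\le C$, so $\varepsilon_t\ge1$ and the claim is trivial.

Let $t$ lie in batch $m\ge2$. For some $n$, we have $t_{m-1}=\lceil a^n\rceil$ and $t_m\le\lceil a^{n+1}\rceil$, so $t\le t_m\le a(t_{m-1}+1)$. Since $j$ is active and optimal, Lemma 2 gives $r\ge1$. By Lemma 1, every active item has at least $t/(aL)$ observations at the start of the batch. Its confidence interval contains its mean and has length at most $\sqrt{2aL\beta/t}=\varepsilon_t/2$. Hence, for active items $u$ and $v$,

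$$\mu_u-\mu_v>\varepsilon_t\quad\Longrightarrow\quad L_u>U_v. \tag{9}$$

Because $r\ge1$, the preceding update ended with a pass that changed nothing.

Suppose $\mu_K-\mu_i>\varepsilon_t$. By (9), all $r$ active optimal items have lower bounds above $U_i$. That pass would then have rejected $i$, a contradiction.

Suppose $g_k>\varepsilon_t$ for some $j\le k<K$. The set $H=\mathcal A\cap[k]$ contains $j$, omits $i$, has at most $r$ elements, and satisfies (3) by (9). If $|H|=r$, the pass would again have rejected $i$. If $|H|<r$, then (3) makes $H$ a prefix of the empirical order, and the pass would have accepted $H$ or a longer prefix. Both cases are contradictions. □
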